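# The Optimal Number of Invariance and Minimum Error Tests for Identifying Direct Causal Parents

Claude

*Autonomous unpublished manuscript*

## Abstract

MMSE-ICP combines invariance tests with prediction errors to find the causal parents of a target, using up to $2^d$ tests for $d$ covariates (Nguyen & Sabuncu, 2024). Its authors ask whether a general invariance-based algorithm of polynomial complexity exists. We determine the optimal number of tests for algorithms that access the covariates only by predicting the target and the environment from chosen subsets. For faithful additive noise models with two equally likely environments, on which MMSE-ICP succeeds with margin $\gamma\le 1/64$, this number is
$$\Theta\!\left(2^d\min\left\{1,\frac{1}{\gamma\sqrt d}\right\}\right).$$
The lower bound uses nonlinear models with one intervened variable. It holds for randomized algorithms that receive exact optimal predictions on infinitely many samples. If test results may be perturbed by an arbitrarily small amount, it also holds with Gaussian noise and smooth mechanisms. We attain the bound with chainICP, which applies the error inequality behind MMSE-ICP to two auxiliary targets.

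## 1 Introduction

Local causal discovery looks for the direct causes of one target $Y$. When data come from several environments $E$, invariant causal prediction (ICP) does so by testing which sets of covariates make $Y$ independent of $E$ (Peters et al., 2016). ICP returns the intersection of these invariant sets, which is often empty. MMSE-ICP instead returns the minimally invariant set with the smallest minimum mean squared error (MMSE). It can succeed after a single upstream intervention (Nguyen & Sabuncu, 2024).

Both methods may test exponentially many sets. Nguyen & Sabuncu therefore also propose a greedy method, fastICP, and leave open whether a general polynomial algorithm exists. There is a reason to hope for one. A test yields fitted values, residuals and an error, in addition to a verdict. The results for wrong sets might thus point toward the right set, although following them greedily can fail (Figure 1).

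```
E ---> X0 ---> X1 ---> Y ---> X2
        |                     ^
        +---------------------+
```

**Figure 1.** Let $X_0=E+N_0$, $X_1=X_0+N_1$, $Y=X_1+N_Y$ and $X_2=Y+X_0+N_2$, with independent standard Gaussian noise. The invariant sets are $\{X_1\}$ and the sets containing $X_0$. MMSE-ICP returns the parent $X_1$. Starting from the full set, fastICP prefers $\{X_0,X_2\}$ (error $2/3$) to $\{X_0,X_1\}$ (error $1$) and returns $X_0$.

We show that the results of the tests can save a factor of order $\gamma\sqrt d$ over exhaustive search, when this factor exceeds one, and no more. Here the margin $\gamma$ bounds from below both the residual shift of a non-invariant set and the error gap that selects the parents. For the lower bound, we build faithful nonlinear additive noise models in which only two of the $2^d$ tests say anything about the parent set. All other tests return the same predictions, sample by sample, whichever set it is. For the upper bound, we write the residual shift as a difference of two monotone errors and learn both without visiting every set. The bounds concern algorithms that see the covariates only through tests, as defined in Section 3.1.

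## 2 Background

Exponential lower bounds are known for tests that answer yes or no. Building on Zhang et al. (2024), Franquesa Monés et al. (2026) show that verifying a Markov equivalence class with an undirected clique of size $s$ takes $2^s-s-1$ conditional independence tests. We borrow from this line of work the idea of nearly complete graphs that differ in a single separating set. These bounds do not cover MMSE values or residuals, since distributions with the same verdicts can differ in both.

Gu et al. (2025) prove that finding a nontrivial invariant linear predictor from two environments is NP-hard, even when it is identifiable. Their algorithms may read the full covariance matrices, and their conclusion depends on a complexity assumption. Our bound restricts access to the data, but it is unconditional and tight up to a constant factor.

In feature selection, Cover & Van Campenhout (1977) show that subset errors can be ordered in any way compatible with inclusion, so that exhaustive search is unavoidable. Their setting has no causal constraints and no margin. Greedy causal methods avoid exhaustive search through monotonicity assumptions on the dependence statistic (Cheng et al., 2002; Fokoué, 2026). Chickering & Meek (2003) show how restrictive the first of these is. We make no such assumption.

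Our proofs use three classical tools: secret sharing for general families of sets (Ito et al., 1987), Lyapunov's convexity theorem (see Dubins & Spanier, 1961), and Hansel's algorithm for monotone Boolean functions (Hansel, 1966).

## 3 Method

### 3.1 Definitions and assumptions

The covariates are $X_0,\dots,X_m$, where $m=d-1$, and $[m]=\{1,\dots,m\}$. We identify covariates with their indices. The environment $E$ is uniform on $\{-1,1\}$. We write $\mathsf{PA}$ and $\mathsf{DE}$ for parents and descendants. A set $S$ is *invariant* if $Y\perp\!\!\!\perp E\mid X_S$. It is *minimally invariant* if, in addition, no proper subset is invariant.

Let $\hat Y(S)=\mathbb E[Y\mid X_S]$ and $\hat E(S)=\mathbb E[E\mid X_S]$. Define
$$\mathsf{MMSE}(S)=\mathbb E(Y-\hat Y(S))^2,\qquad \delta(S)=\mathbb E\big[E\,(Y-\hat Y(S))\big]=\mathbb E\,\mathrm{Cov}(E,Y\mid X_S).$$
The *residual shift* $\delta(S)$ is half the difference between the mean residuals in the two environments. It is the quantity checked by the t-test in MMSE-ICP, and it underlies the test of Shah & Peters (2020). It vanishes on invariant sets.

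The class $\mathcal M(d,\gamma)$ consists of the structural causal models satisfying the following.

1. The graph is acyclic and has no hidden variables. The node $E$ has no parent and is not a parent of $Y$. Every other variable is a function of its parents plus independent noise with unbounded support.
2. The distribution is faithful to the graph, and $\mathsf{PA}(Y)\subseteq\mathsf{DE}(E)$.
3. $\mathrm{Var}(Y)\le1$, and $|\delta(S)|\ge\gamma$ for every non-invariant $S$.
4. $\mathsf{PA}(Y)$ is minimally invariant. Every other minimally invariant set has an MMSE that is larger by at least $\gamma$.

An algorithm chooses sets adaptively and may randomize. It has unlimited computation but accesses the covariates only through one of two kinds of test.

- **Exact tests.** The algorithm sees the values of $E$ and $Y$ in an infinite i.i.d. sample. A test of $S$ returns, for each sample point, the conditional distribution of $(E,Y)$ given that point's $X_S$.
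- **$\tau$-tests.** A test of $S$ returns a distribution within 2-Wasserstein distance $\tau$ of the law of $(E,Y,\hat E(S),\hat Y(S))$. The algorithm must succeed for every such choice of answers.

An exact test almost surely determines the answer to a $0$-test. It also gives every residual, the verdict on invariance, and the conditional mutual information of $E$ and $Y$. With optimal predictors, ICP, invariant ancestry search (Mogensen et al., 2022), MMSE-ICP and fastICP are all algorithms of this kind.

### 3.2 MMSE-ICP and fastICP

The candidates of MMSE-ICP are the minimally invariant sets, so it returns $\mathsf{PA}(Y)$ throughout $\mathcal M(d,\gamma)$. Two statements of Nguyen & Sabuncu (2024) need correction, and we use neither.

Their Theorem 3.4 asserts that $\mathsf{PA}(Y)\subseteq\mathsf{DE}(E)$ suffices for MMSE-ICP to succeed. However, in the graph $E\to X_0\to X_1\to Y$ with an extra edge $X_0\to Y$, the set $\{X_0\}$ is invariant and the parent set is skipped. This is why we impose condition 4.

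Their Proposition 3.5 asserts that the pruning stage of fastICP retains all parents, and Figure 1 is a counterexample. In the models below, the full set is also invariant. The exponential cost therefore arises entirely in pruning, to which fastICP devotes $O(d^2)$ tests.

### 3.3 Hiding the causal parents

Fix integers $a\ge0$ and $r\ge1$ with $a+r<m$. The possible parent sets form the family
$$\mathcal P=\{P\subseteq[m]:a<|P|\le a+r\}.$$
For $P\in\mathcal P$, put $p=|P|-a$. Order the nodes as follows: $X_0$, the members of $P$, $Y$, and the remaining covariates. The graph $G_P$ has all forward edges in this order except $X_0\to Y$, together with the edge $E\to X_0$. Thus $\mathsf{PA}(Y)=P$.

We construct a model for each $G_P$ so that what a set knows about $(E,Y)$ grows in stages with its size. At each stage, the set learns a new collider just as it learns enough to remove the dependence caused by the previous one. Only $P$ gets the remedy without the new collider.

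#### 3.3.1 Construction

**Base variables.** These do not depend on $P$. Let $X_0=E+N_0$, with $N_0$ standard Gaussian, and let $W=\operatorname{sgn}X_0$. Put $\theta=\mathbb E[EW]=2\Phi(1)-1$, so $2/3<\theta<1$. By symmetry, $\mathbb E[E\mid W]=\theta W$. Put $\beta=1/(2\sqrt{r+1})$ and $b=1/(2\sqrt m)$.

For a small $\varepsilon>0$, choose $Z_1,\dots,Z_r,U_1,\dots,U_m,N_*$, independent of one another and of $(E,X_0)$, as follows.

- Each $Z_j$ and $U_i$ is uniform on a symmetric set of $2^\ell$ nonzero reals. The variable $N_*$ is symmetric with support $\eta\mathbb Z$ for some $\eta>0$.
- In 2-Wasserstein distance, $Z_j$, $U_i$ and $N_*$ are within $\varepsilon$ of $\mathcal N(0,\beta^2)$, $\mathcal N(0,1/(2m))$ and $0$, respectively.
- The positive values of all the $Z_j$ and $U_i$, together with $\eta$, are linearly independent over $\mathbb Q$.

Slightly perturbed Gaussian quantiles meet these requirements when $\ell$ is large. By the third requirement, a sum of any of these variables determines its summands. We identify the values of $Z_j$ with strings in $\{0,1\}^\ell$.

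By Lyapunov's theorem, a set carrying finitely many finite atomless measures can be partitioned into parts with any prescribed proportions, simultaneously under all the measures. Apply this to each half-line and the measures $\mathcal N(\pm1,1)$. We obtain functions of $X_0$ that have any prescribed finite joint distribution and are independent of $(E,W)$.

We use them to define signs $\xi_0,\dots,\xi_r,V_1,\dots,V_m$ and uniform strings $\omega_0,\dots,\omega_r\in\{0,1\}^\ell$, all functions of $X_0$. The variables $\xi_jW$, $V_iW$ and $\omega_j$ are mutually independent and independent of $(E,W)$, with $\mathbb E[\xi_jW]=\beta$ and $\mathbb E[V_iW]=b$. We call the $\xi_j$ and $V_i$ *copies* of $W$. The target is
$$Y=\beta\xi_0+\sum_{j=1}^rZ_j+\sum_{i=1}^mU_i+N_*.$$
Its variance tends to $3/4$ as $\varepsilon\to0$.

**Secrets.** Put $\kappa_j=(\xi_j,\omega_j)$. For $j\in[r]$, put
$$\rho_j=Z_j\oplus\omega_j,\qquad B_j=\xi_j+\operatorname{sgn}Z_j,\qquad\sigma_j=(\kappa_{j-1},B_j).$$
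To *deal* a secret to a set $T$, write it as a bit string. Give each member of $T$ except the last an independent uniform string. Give the last member the XOR of these strings and the secret. These strings are the *shares*. For each $j\in[r]$:

- deal $\rho_j$ to every $T\subseteq[m]$ of size $a+j$;
- deal $\sigma_j$ to every $T\subseteq[m]$ of size $a+j+1$.

There is one exception: **the set $T=P$ is dealt $\kappa_{p-1}$ in place of $\rho_p$.**

For now, $X_i$ with $i\in[m]$ is a record. It lists the shares of $i$, the variables $V_i$ and $U_i$, and signs $C_{il}=C_{li}$ for $l\in[m]\setminus\{i\}$. These signs are uniform and independent of everything else, one for each pair. We turn records into real numbers in Proposition 3.5.

#### 3.3.2 What a test reveals

Let $K_S$ consist of the secrets dealt to subsets of $S$, the pairs $(V_i,U_i)$ for $i\in S\cap[m]$, and $X_0$ if $0\in S$.

**Lemma 3.1 (Indistinguishability).** *The variable $K_S$ is a function of $X_S$, and $X_S$ is independent of the base variables given $K_S$. Let $s=|S\setminus\{0\}|$.*

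- *If $S\setminus\{0\}\ne P$, the secrets in $K_S$ are equivalent to the $\rho_j$ with $a+j\le s$ and the $\sigma_j$ with $a+j<s$. In particular, they do not depend on $P$.*
- *If $S\setminus\{0\}=P$, they are equivalent to $(\kappa_0,\dots,\kappa_{p-1},Z_1,\dots,Z_{p-1})$.*

*Proof.* Given the base variables, different dealings are independent. An incomplete collection of shares is uniform. A complete collection is uniform subject to its XOR being the secret. This proves the first sentence.

If $S$ does not contain $P$, the exception does not affect it. If $S\setminus\{0\}$ strictly contains $P$, it contains another set of size $a+p$, which is dealt $\rho_p$. It also contains a set of size $a+p+1$, whose secret $\sigma_p$ includes $\kappa_{p-1}$. So again the exception changes nothing.

Finally, the subsets of $P$ are dealt $\kappa_{p-1}$ and the $\rho_j,\sigma_j$ with $j<p$. These give $\kappa_0,\dots,\kappa_{p-1}$, and $Z_j=\rho_j\oplus\omega_j$ for $j<p$. The converse is immediate. ∎

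Write $Y=F+N_Y$, where
$$F=\beta\xi_0+\sum_{j<p}Z_j+\sum_{i\in P}U_i,\qquad N_Y=\sum_{j\ge p}Z_j+\sum_{i\notin P}U_i+N_*.$$
By Lemma 3.1, $F$ is a function of $X_P$.

**Lemma 3.2 (Causal order).** *Each record splits as $X_i=(L_i,R_i)$, where $L_i$ is a finite-valued function of the parents of $X_i$ in $G_P$ and $R_i$ is uniform on a finite set. The variables $E,N_0,R_1,\dots,R_m,N_Y$ are independent.*

*Proof.* For $j<p$, let $T_j$ consist of the first $a+j$ members of $P$. Put the following in $R_i$:

1. the shares of $i$ in sets whose last member is not $i$;
2. the signs $C_{il}$ with $l$ after $i$;
3. $U_i$, if $i\in P$;
4. the last share of $\rho_j$ in $T_j$, if $j<p$ and $i$ is the last member of $T_j$.

The share in item 4 is the XOR of $Z_j$, $\omega_j$ and shares from item 1. Since $Z_j$ is uniform and independent of all the other underlying random variables, replacing it with this share preserves uniformity and independence. The noise $N_Y$ uses only variables that remain. This proves the independence.

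The rest of the record is $L_i$. Its entries $V_i$ and $C_{il}$ can be read from earlier nodes. For a node after $Y$, the earlier nodes determine $N_Y=Y-F$, hence all its summands, including that node's $U_i$.

It remains to consider last shares. The exceptional secret is a function of $X_0$. The secrets $\rho_j$ and $\sigma_j$ are functions of $X_0$ and $Z_j$. Suppose one of them is dealt to $T$.

- If $j<p$ and we are not in item 4, then $T\not\subseteq T_j$. The last member of $T$ comes after $T_j$, and $T_j$ and $X_0$ determine $Z_j$.
- If $j\ge p$, then $T\not\subseteq P$. The last member of $T$ comes after $Y$, and $Z_j$ is a summand of $N_Y$.

In both cases, the earlier nodes determine the last share. ∎

The distribution is therefore Markov to $G_P$. We next establish the margin and faithfulness.

**Lemma 3.3 (Margin).** *For small enough $\varepsilon$ and every $S\subseteq[m]$ with $S\ne P$,*
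$$|\delta(S)|>\frac1{62r},\qquad\big|\mathbb E\,\mathrm{Cov}(W,Y\mid X_S,E)\big|\ge0.195\,\beta^2(1-\theta^2).$$

*Proof.* Let $O$ be a collection of signs that are independent given $W$, with conditional means $b_1W,b_2W,\dots$. Let $\pi_\pm$ be its distribution given $W=\pm1$. Then
$$\mathbb E\sqrt{\mathrm{Var}(W\mid O)}=\sum_o\sqrt{\pi_+(o)\pi_-(o)}=\prod_k\sqrt{1-b_k^2}.$$
The sum of $b_k^2$ over all copies is $(r+1)\beta^2+mb^2=1/2$. The variable $E$ is one more such sign, with $b_k=\theta$. By Jensen's inequality, every collection $O$ of copies satisfies
$$\mathbb E\,\mathrm{Var}(W\mid O)\ge\tfrac12,\qquad\mathbb E\,\mathrm{Var}(W\mid O,E)\ge\tfrac12(1-\theta^2).\tag{1}$$

By Lemma 3.1, we may condition on $K_S$ instead of $X_S$. Suppose the $\sigma_j$ in $K_S$ are $\sigma_1,\dots,\sigma_n$, and let $O=(V_S,\xi_0,\dots,\xi_{n-1})$. Any $\rho_j$ in $K_S$ with $j\ge n$ is uninformative, since its mask $\omega_j$ appears nowhere else in $K_S$.

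If $n=0$, then
$$\mathrm{Cov}(W,Y\mid K_S)=\beta\,\mathrm{Cov}(W,\xi_0\mid O)=\beta^2\,\mathrm{Var}(W\mid O).$$

If $n\ge1$, then $K_S$ amounts to $O$, $B_n$, and variables independent of $(E,W,O,\xi_n,Z_n)$. Each summand of $Y$ other than $Z_n$ is either known or independent of $(E,W,K_S)$. When $B_n\ne0$, the sign of $Z_n$ is known and the covariance is zero. The event $B_n=0$ has probability $1/2$ and is independent of $(E,W,O,\xi_n,|Z_n|)$. On this event, $Z_n=-|Z_n|\xi_n$. Hence
$$\mathbb E\,\mathrm{Cov}(W,Y\mid K_S)=-\tfrac12\beta\,\mathbb E|Z_n|\;\mathbb E\,\mathrm{Var}(W\mid O).$$

Both formulas remain valid when $E$ is added to $K_S$ and $O$. As $\varepsilon\to0$, we have $\mathbb E|Z_n|\to\beta\sqrt{2/\pi}>0.78\beta$. In both cases the coefficient therefore has absolute value at least $0.39\beta^2$, and (1) gives the second claim.

Given $W$, the variable $E$ is independent of $(Y,X_{[m]})$. So $\delta(S)=\theta\,\mathbb E\,\mathrm{Cov}(W,Y\mid X_S)$, and
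$$|\delta(S)|\ge\frac23\cdot\frac{0.195}{4(r+1)}>\frac1{62r}.\qquad\blacksquare$$

**Lemma 3.4 (Faithfulness).** *For small enough $\varepsilon$, the distribution is faithful to $G_P$.*

*Proof.* It suffices to consider two nodes and a set $A$ of other nodes. The following are d-separations in $G_P$:

- $E$ from any node, when $X_0\in A$;
- $Y$ from $E$ or $X_0$, when $A\setminus\{E\}=X_P$.

In every other case, the table gives a function of each node such that their expected conditional covariance given $A$ is nonzero. Here $i,l\in[m]$ and $v=\mathbb E\,\mathrm{Var}(W\mid A)$.

| Nodes | Functions | Expected covariance given $A$ |
|---|---|---|
| $X_i,\ X_l$ | $C_{il},\ C_{il}$ | $1$ |
| $X_i,\ Y$ | $U_i,\ Y$ | $\mathrm{Var}(U_i)$ |
| $E,\ X_0$ | $E,\ W$ | $\theta v$ |
| $X_0,\ X_i$ | $W,\ V_i$ | $bv$ |
| $E,\ X_i$ | $E,\ V_i$ | $\theta bv$ |
| $E,\ Y$ | $E,\ Y$ | nonzero by Lemma 3.3 |
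| $X_0,\ Y$ | $W,\ Y$ | nonzero by Lemma 3.3 |

The first row holds because $C_{il}$ is independent of $A$. The second holds because $U_i$ is independent of $(A,Y-U_i)$.

In the next three rows, $X_0\notin A$. Thus $A$ is a function of $E$, the copies, and variables independent of these and $W$, and (1) gives $v>0$. The entries follow because $EW$ and $V_iW$, in the rows where they are used, are independent of each other and of $(W,A)$. ∎

**Proposition 3.5.** *Let $\gamma_0=\min\{1/(64r),\,(a+1)/(4m)\}$ and $\tau>0$. For each $P\in\mathcal P$, there are models $M_P$ and $M'_P$ in $\mathcal M(d,\gamma_0)$ with graph $G_P$. The model $M'_P$ has Gaussian noise and smooth mechanisms. There are also reference answers, which do not depend on $P$, such that for every $S$ with $S\setminus\{0\}\ne P$:*

- *the exact test of $S$ in $M_P$ returns the reference answer, under a coupling in which all the $M_P$ share their values of $(E,Y)$;*
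- *the reference answer for a $\tau$-test of $S$ is valid in $M'_P$.*

*Proof.* Encode $L_i$ in $\{0,\dots,q-1\}$ and $R_i$ in $\{0,\dots,q_i-1\}$. Take independent geometric variables $J_i$, and replace each record with the real number
$$X_i=L_i+q(R_i+q_iJ_i).$$
This number determines, and is determined by, the record and the irrelevant variable $J_i$. The preceding lemmas therefore still apply. By Lemma 3.2, we have an additive noise model $M_P$ with unbounded noise. Conditions 1–3 hold for small $\varepsilon$ by Lemmas 3.3 and 3.4.

The minimally invariant sets are $\{0\}$ and $P$. For small $\varepsilon$,
$$\mathsf{MMSE}(\{0\})-\mathsf{MMSE}(P)=\sum_{j<p}\mathrm{Var}(Z_j)+\sum_{i\in P}\mathrm{Var}(U_i)>\frac{|P|}{3m},$$
which gives condition 4.

Use the same base variables for every $P$. Define the reference answers from the conditional distribution of $(E,Y)$ given $K_S$, with no exceptional dealing. Lemma 3.1 proves the claim about exact tests. The models $M'_P$ are constructed in Appendix A. ∎

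### 3.4 Faster search sequence

The construction spends part of the variance of $Y$ on each of its $r$ stages, which leaves a margin of order $1/r$. This tradeoff is unavoidable, and it can be turned into an algorithm. Define the optimal errors for predicting $Y+E$ and $Y-E$:
$$f_\pm(S)=\mathbb E\big[(Y-\hat Y(S))\pm(E-\hat E(S))\big]^2.$$
Optimal errors cannot increase when predictors are added (the error inequality, Lemma 3.1 of Nguyen & Sabuncu, 2024). Thus $f_\pm$ are non-increasing in $S$. They take values in $[0,4]$, and
$$4\delta(S)=f_+(S)-f_-(S).$$

Write $D=\binom d{\lfloor d/2\rfloor}\le2^d/\sqrt d$. Hansel's algorithm deterministically identifies any monotone Boolean function on the subsets of a $d$-element set. It uses at most $\binom d{\lfloor d/2\rfloor}+\binom d{\lfloor d/2\rfloor+1}\le2D$ evaluations (Hansel, 1966).

> **Algorithm 1: chainICP**
>
> **Input:** the margin $\gamma$ and access to tests. Answers are stored, so no set is tested twice.
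>
> 1. For each sign and each $u\in\{\gamma,2\gamma,\dots,\lfloor4/\gamma\rfloor\gamma\}$, run Hansel's algorithm on the question "is $f_\pm(S)\ge u$?". If monotonicity and the earlier answers of this run force an answer, give it. Otherwise, test $S$ and answer using the resulting estimate of $f_\pm(S)$.
> 2. For every $S$, let $u_\pm(S)$ be the largest $u$ whose run labels $S$ "yes", or $0$ if there is none.
> 3. Declare $S$ invariant if $|u_+(S)-u_-(S)|<2\gamma$.
> 4. Test the minimal declared sets and return the one with the smallest estimated MMSE.

**Proposition 3.6.** *For $\gamma\le1$, chainICP returns $\mathsf{PA}(Y)$ on every model in $\mathcal M(d,\gamma)$, given exact tests or $\tau$-tests with $\tau\le\gamma/25$. It uses at most $\min\{2^d,17D/\gamma\}$ tests.*

*Proof.* The square roots of $f_\pm(S)$ and $\mathsf{MMSE}(S)$ are at most $2$. Each is the $L^2$ norm of a 2-Lipschitz function of $(E,Y,\hat E(S),\hat Y(S))$. A test therefore estimates $f_\pm(S)$ and $\mathsf{MMSE}(S)$ with error at most $2\tau(4+2\tau)\le e:=0.4\gamma$.

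In each run, the answers remain consistent with some monotone Boolean function. So the run stops after at most $2D$ questions, and only one such function then remains. By this uniqueness, each $S$ is either a subset of a tested set answered "yes" or a superset of a tested set answered "no". In the first case $f_\pm(S)\ge u-e$, and in the second $f_\pm(S)<u+e$.

Together with $0\le f_\pm\le4$, this gives
$$-e\le f_\pm(S)-u_\pm(S)<\gamma+e.$$
Hence $u_+(S)-u_-(S)$ differs from $4\delta(S)$ by less than $1.8\gamma$. By condition 3, step 3 classifies every set correctly. By condition 4 and $2e<\gamma$, step 4 returns $\mathsf{PA}(Y)$.

Step 1 uses at most $16D/\gamma$ tests. The minimal sets form an antichain, so step 4 uses at most $D$ by Sperner's theorem. ∎

### 3.5 Complexity analysis

**Lemma 3.7.** *Draw $P$ uniformly from $\mathcal P$. Run an algorithm with at most $t$ exact tests on $M_P$, or with at most $t$ $\tau$-tests on $M'_P$, using the reference answers where Proposition 3.5 provides them. Its output $\hat S$ satisfies*
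$$\Pr(\hat S=P)\le\frac{t+1}{|\mathcal P|}.$$
*If $a+r\le m/2$, then also*
$$\Pr(\emptyset\ne\hat S\subseteq P)\le\Pr(\hat S\not\subseteq P)+\frac{2t}{|\mathcal P|}.$$

*Proof.* Run the algorithm with the same randomness on the reference answers alone, stopping it after $t$ tests. This run and its output $\hat S_0$ are independent of $P$. It tests $P$ or $P\cup\{0\}$ with probability at most $t/|\mathcal P|$. Otherwise the two runs coincide. The first claim follows from $\Pr(\hat S_0=P)\le1/|\mathcal P|$.

If $a+r\le m/2$, each covariate belongs to $P$ with probability at most $1/2$. Thus $\Pr(\emptyset\ne\hat S_0\subseteq P)\le\Pr(\hat S_0\not\subseteq P)$. Replacing $\hat S_0$ with $\hat S$ changes each side by at most $t/|\mathcal P|$. ∎

The lemma also holds if some of the $t$ tests are yes/no conditional independence tests among arbitrary nodes. By the proof of Lemma 3.4, such a test has an answer that does not depend on $P$, unless its conditioning set is $X_P$ or $X_P\cup\{E\}$.

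**Theorem 3.8 (Optimal number of tests).** *Let $d\ge17$, $0<\gamma\le1/64$, and $Q=2^d\min\{1,1/(\gamma\sqrt d)\}$. There is an absolute constant $c>0$ for which the following hold.*

1. *chainICP finds $\mathsf{PA}(Y)$ throughout $\mathcal M(d,\gamma)$ with at most $17Q$ tests. These may be exact tests or $\tau$-tests with $\tau\le\gamma/25$.*
2. *Every algorithm that finds $\mathsf{PA}(Y)$ with probability at least $2/3$ throughout $\mathcal M(d,\gamma)$ needs at least $cQ$ exact tests in the worst case. This holds even if $E$ has a single, known child.*
3. *For every $\tau>0$, part 2 holds for $\tau$-tests, even if all noise is Gaussian and all mechanisms are smooth.*

*Proof.* Part 1 is Proposition 3.6. For the other parts, take
$$r=\min\{\lfloor1/(64\gamma)\rfloor,\lfloor\sqrt m\rfloor\},\qquad a=\lfloor m/2\rfloor-r.$$
Since $m\ge16$, we have $a+1\ge m/4$, so $\gamma_0=1/(64r)\ge\gamma$. Binomial coefficients within $\sqrt m$ of the middle have order $2^m/\sqrt m$. Therefore
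$$|\mathcal P|=\sum_{k=0}^{r-1}\binom m{\lfloor m/2\rfloor-k}=\Omega\!\left(\frac{r\,2^m}{\sqrt m}\right)=\Omega(Q).$$
Lemma 3.7 gives $t\ge\frac23|\mathcal P|-1$. ∎

**Corollary 3.9.** *Let $d\ge17$ and consider algorithms with exact tests on $\mathcal M(d,\gamma)$.*

- *If $\gamma\le1/(64d)$, an algorithm that never errs needs at least $2^{d-1}-3$ tests.*
- *Suppose $\gamma=1/64$ and $Y$ is known to have exactly $h$ descendants, where $1\le h\le(d-1)/2$. Success probability $2/3$ requires at least $\frac23\binom{d-1}h-1$ tests.*
- *Suppose $\gamma\le1/64$ and an algorithm reports a non-parent with probability at most $\alpha$ on every model. If it uses $o(Q)$ tests, then on some model it returns the empty set with probability at least $1-2\alpha-o(1)$.*

*Proof.* Apply Lemma 3.7 with $(a,r)=(0,m-1)$, with $(a,r)=(m-h-1,1)$, and with the parameters of Theorem 3.8, respectively. ∎

The first item shows that, at small margins, MMSE-ICP is optimal up to a factor of about two. The second rules out any bound of the form $g(h)\,\mathrm{poly}(d)$, so a search depth matched to the number of descendants cannot give such a bound. The third shows that even reliably naming one parent has exponential cost.

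## 4 Discussion

For algorithms built from the tests of Section 3.1, the question of Nguyen & Sabuncu (2024) has a negative answer. It remains negative under faithfulness, additive noise, a single intervention and constant margins. The error inequality does reduce the worst-case number of tests, but at a constant margin the reduction is only a factor of order $\sqrt d$.

These results have three limitations. First, chainICP needs a known margin and a second regression, of $E$ on the tested set. It saves tests but still does exponential work between them, so we regard it mainly as showing that the lower bound is tight.

Second, the hard models are dense and highly nonlinear, and we place no bound on the range or derivatives of their mechanisms. Some nonlinearity is natural for such strong tests: in a linear Gaussian model, the fitted values from one covariate with nonzero slope reveal that covariate. We have not shown that the lower bound holds with Gaussian noise and exact tests simultaneously.

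Third, the bound does not apply to methods that inspect the covariates directly, such as those that orient additive noise models by regressing covariates on one another (Peters et al., 2014). A polynomial algorithm must use information of this kind or make further assumptions on the model.

## References

Cheng, J., Greiner, R., Kelly, J., Bell, D., and Liu, W. Learning Bayesian networks from data: An information-theory based approach. *Artificial Intelligence*, 137:43–90, 2002.

Chickering, D. M. and Meek, C. Monotone DAG faithfulness: A bad assumption. Technical Report MSR-TR-2003-16, 2003.

Cover, T. M. and Van Campenhout, J. M. On the possible orderings in the measurement selection problem. *IEEE Transactions on Systems, Man, and Cybernetics*, 7, 1977.

Dubins, L. E. and Spanier, E. H. How to cut a cake fairly. *American Mathematical Monthly*, 68, 1961.

Fokoué, E. sHAIL-Causal: A sequential staircase procedure for invariant causal predictor discovery. arXiv:2610.07057, 2026.

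Franquesa Monés, M., Zhang, J., and Uhler, C. On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844, 2026.

Gu, Y., Fang, C., Xu, Y., Guo, Z., and Fan, J. Fundamental computational limits in pursuing invariant causal prediction and invariance-guided regularization. arXiv:2501.17354, 2025.

Hansel, G. Sur le nombre des fonctions booléennes monotones de $n$ variables. *Comptes Rendus de l'Académie des Sciences de Paris*, 262, 1966.

Ito, M., Saito, A., and Nishizeki, T. Secret sharing scheme realizing general access structure. *IEEE Globecom*, 1987.

Mogensen, P. B., Thams, N., and Peters, J. Invariant ancestry search. *ICML*, 2022.

Nguyen, M. and Sabuncu, M. R. Efficient identification of direct causal parents via invariance and minimum error testing. arXiv:2409.12797, 2024.

Peters, J., Mooij, J. M., Janzing, D., and Schölkopf, B. Causal discovery with continuous additive noise models. *JMLR*, 15, 2014.

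Peters, J., Bühlmann, P., and Meinshausen, N. Causal inference by using invariant prediction: Identification and confidence intervals. *Journal of the Royal Statistical Society B*, 78, 2016.

Shah, R. D. and Peters, J. The hardness of conditional independence testing and the generalised covariance measure. *Annals of Statistics*, 48, 2020.

Zhang, J., Shiragur, K., and Uhler, C. Membership testing in Markov equivalence classes via independence queries. *AISTATS*, 2024.

## Appendix A: Gaussian noise and smooth mechanisms

We construct the models $M'_P$ of Proposition 3.5, starting from the records of Section 3.3.1.

**Lemma A.1.** *If $H_k\to H$ in $L^2$ and $\pi_k:=\Pr(A_k\ne A)\to0$, then $\mathbb E[H_k\mid A_k]\to\mathbb E[H\mid A]$ in $L^2$.*

*Proof.* Conditional expectation is a contraction, so by truncation and scaling we may assume $H_k=H$ and $|H|\le1$. Let $g(A)$ and $g_k(A_k)$ be the two conditional expectations, with $|g|,|g_k|\le1$. Then
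$$\mathbb E(g_k(A)-g(A))^2=\mathbb E(H-g_k(A))^2-\mathbb E(H-g(A))^2.$$
Replacing $A$ with $A_k$ on the right changes it by at most $8\pi_k$. It also makes it nonpositive, since $g_k$ is optimal for $A_k$. Hence $\mathbb E(g_k(A_k)-g(A))^2\le12\pi_k$. ∎

**The noise of the target.** The variable $N_Y$ is within 2-Wasserstein distance $\varepsilon'=(r+m+1)\varepsilon$ of a nondegenerate centered Gaussian. Use the quantile coupling to construct such a Gaussian $N'_Y$ from $N_Y$ and an independent uniform variable. Then $\|N'_Y-N_Y\|_2\le\varepsilon'$, and $N_Y$ is a nondecreasing function of $N'_Y$.

Replace $Y$ with $Y'=F+N'_Y$ and keep all records. Lemma 3.2 still holds, because later nodes can recover $N_Y$ from $Y'-F$.

In the table of Lemma 3.4, the rows in which $Y$ is not one of the two nodes hold by the same arguments. In the other rows, the conditioning set is unchanged and the entry changes by at most $\varepsilon'$. Those entries are bounded away from zero as $\varepsilon\to0$. Each $\hat Y(S)$ also changes by at most $\varepsilon'$ in $L^2$.

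Choose $\varepsilon$ small enough for all $P$ at once. Then the table entries remain nonzero, and the bounds on $\mathrm{Var}(Y)$, $|\delta(S)|$ and the MMSE gap required by $\mathcal M(d,\gamma_0)$ hold strictly. Moreover, the law of every $(E,Y,\hat E(S),\hat Y(S))$ moves by less than $\tau/2$.

**The covariates.** Let $J_i$ now be independent and uniform on $(0,1)$, and put
$$N_i=\Phi^{-1}\big((R_i+J_i)/q_i\big).$$
The $N_i$ are independent standard Gaussians. The pair $(L_i,N_i)$ is equivalent to the record together with the irrelevant variable $J_i$.

For a large integer $k$, set $X'_i=kL_i+N_i$. Decode a real number $x$ as $(l,x-kl)$, where $l\in\{0,\dots,q-1\}$ is nearest to $x/k$. Decoding is injective. With probability tending to one as $k\to\infty$, it recovers every $(L_i,N_i)$.

Consequently, each of $kL_i$ and $F$ agrees, with probability tending to one, with a finite-valued measurable function of the relevant parents among $X_0,X'_1,\dots,X'_m,Y'$. Such a function agrees with a smooth function having the same bound, outside a set of probability at most $1/k$. To see this, approximate its level sets from inside by disjoint compact sets, and use smooth bump functions with disjoint supports.

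Let $M'_P$ have these smooth mechanisms, the equation $X_0=E+N_0$, and the Gaussian noises $N_i$ and $N'_Y$. It is Markov to $G_P$. By induction along the causal order, all its variables agree with $(E,X_0,X',Y')$ with probability tending to one. Its target differs from $Y'$ by at most $2\max|F|$, so it converges to $Y'$ in $L^2$.

Apply Lemma A.1 to the decoded conditioning variables, which generate the same $\sigma$-fields as the variables themselves. Every $\hat E(S)$ and $\hat Y(S)$ converges in $L^2$. Every entry in the table of Lemma 3.4 also converges, since each function there is either the target or a bounded function of a decoded node.

There are finitely many conditions to meet. For large $k$, each $M'_P$ is therefore faithful and belongs to $\mathcal M(d,\gamma_0)$. For every $S$, its law of $(E,Y,\hat E(S),\hat Y(S))$ is within $\tau$ of the corresponding law in $M_P$. When $S\setminus\{0\}\ne P$, the latter is the reference answer. This completes the proof of Proposition 3.5. ∎
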